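\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\sign{\mathop{\rm sign}}

\begin{document}

\title{\Large \bf On the Error Bound for Personalized\\
Minimum Clinically Important Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Hedayat, Wang and Xu (2013) estimate the personalized minimum
clinically important difference (MCID) by penalized large margin
classification. Their main theorem bounds the estimation error in finite
samples, and its proof depends on a general large deviation theorem for
empirical processes. This paper gives a short proof that uses no probability
inequality beyond Markov's inequality and the union bound. The proof peels over
one quantity instead of two, needs neither truncation nor a concentration
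inequality for suprema, and reads the estimation error directly from the
probability that two classifiers disagree. It also improves the rate from
$(\beta_n^2\log(1/\beta_n^2))^{\alpha/(\alpha+2)}$ to
$(\beta_n^2)^{\alpha/(\alpha+1)}$, where $\alpha$ is the noise exponent and
$\beta_n^2$ bounds the excess risk. Two hypotheses that are loosely worded in the
original statement are taken in the sense of the original proof, and
counterexamples show that their literal readings are insufficient.
\end{abstract}

\noindent {\bf Keywords:} bracketing entropy, large margin classification, low
noise assumption, minimum clinically important difference

\section{Introduction}

A clinical trial may detect a treatment effect that patients do not notice. The
minimum clinically important difference (MCID; Jaeschke et al., 1989) is the
smallest change in a diagnostic measurement that patients regard as a benefit.
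Hedayat, Wang and Xu (2013), abbreviated HWX below, defined it as the threshold
that best predicts the patient-reported outcome, and allowed the threshold to
depend on the patient's clinical profile. Later work sharpened the rate for a
constant threshold (Syring and Martin, 2015) and studied thresholds that are
linear in the profile (Feng et al., 2019; Zhou et al., 2021).

The main result of HWX, their Theorem 2, is an error bound for the nonparametric
personalized estimate. Its proof follows the theory of $\psi$-learning (Shen et
al., 2003). The candidate functions are partitioned by excess risk and again by
penalty, two moments are bounded on each cell, and each cell is passed to
Theorem 3 of Shen and Wong (1994), which carries the probabilistic work. A growth
estimate for the conditional risk, taken from the proof of their Theorem 1, then
converts excess risk into estimation error. We know of no later proof of this
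theorem. The standard routes to similar bounds also rest on substantial tools,
such as a general bracketing inequality (van de Geer, 2000, Theorem 5.11) or
Talagrand's inequality combined with a maximal inequality (Massart and
N\'ed\'elec, 2006). Bousquet and Zhivotovskiy (2019) give a short alternative,
but it applies to VC classes.

In this paper, the theorem is proved from first principles by means of three
observations. First, the sum of excess risk and penalty controls both the
variance and the entropy, so one peeling suffices. Second, the 0-1 loss only has
to be approximated from below, and only until the brackets are as small as the
tolerated error. Up to that point every increment of the approximation has a
Gaussian-type tail, so nothing has to be truncated. The approximation can start
at the surrogate loss of the comparison function, which then needs no deviation
bound of its own. Third, the probability that the estimated and ideal rules
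disagree is already bounded for the sake of the variance, and it also bounds the
estimation error. This removes the growth estimate and improves the rate.

The individual devices are classical. Chaining with brackets of sets goes back
to Dudley (1978) and Alexander (1984), and Lemma 2 below is an elementary
one-sided relative of the inequality of Shen and Wong (1994) and of Lemma A.4 in
Massart and N\'ed\'elec (2006). Peeling over a regularized excess risk appears in
Steinwart and Christmann (2008, Chapter 7). The upper bound in Lemma 1 is due to
Tsybakov (2004), and Tsybakov and van de Geer (2005) use such a bound to estimate
an edge function. Bounding the 0-1 loss by the surrogate loss is as in Shen et
al.\ (2003) and HWX. Our contribution is to arrange these devices into a short
proof that does not cite any of these results.

Section 2 recalls the estimation problem. Section 3 states the assumptions and
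results and compares them with those of HWX. Section 4 offers some remarks.
Appendix A contains the proofs, and Appendix B the counterexamples.

\section{The framework of personalized MCID}

\subsection{Formulating MCID}

Let $X\in\mathbb R$ be the diagnostic measurement, $Y\in\{-1,1\}$ the reported
outcome and $Z$ the clinical profile. Given $Z=z$, the measurement has density
$f_z$. The function $p_z(x)=P(Y=1|X=x,Z=z)$ is continuous and strictly increasing
in $x$, and the ideal MCID $c^*(z)$ solves $p_z(c^*(z))=1/2$.

For a function $g$ of $(X,Y,Z)$, write $Pg$ for its mean and $P_ng$ for its
average over $n$ independent training observations. With $\sign(0)=1$, a
threshold function $c$ has 0-1 loss $\ell_c=I(Y\ne\sign(X-c(Z)))$. Its excess
risk and its probability of disagreement with the ideal rule are
$$
e(c)=P(\ell_c-\ell_{c^*}),\qquad d(c)=P|\ell_c-\ell_{c^*}| .
$$

\subsection{Estimating MCID}

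HWX replace the 0-1 loss by
$\psi_c=\min\{\delta_n^{-1}(\delta_n-Y(X-c(Z)))_+,1\}$, which satisfies
\begin{equation}
\ell_c\le\psi_c\le\ell_c+I(|X-c(Z)|\le\delta_n).
\label{eqn:sandwich}
\end{equation}
We also allow $\delta_n=0$, meaning $\psi_c=\ell_c$. The estimate $\hat c$ is a
measurable solution of
\begin{equation}
\min_{c\in{\cal F}}~P_n\psi_c+\lambda_nJ(c),
\label{eqn:est}
\end{equation}
where $\lambda_n>0$. In HWX, $\cal F$ is a reproducing kernel Hilbert space and
$J(c)=\|c\|^2/2$. Here $\cal F$ may be any class of measurable functions and $J$
any nonnegative penalty. The symbol $\Pr$ denotes probability over the training
sample and an independent new profile $Z$.

\section{Asymptotic theory}

\subsection{Assumptions}

We write $\alpha,\gamma$ for the exponents $\alpha_2,\gamma_2$ of HWX, keep their
numbering of constants, and set $\theta=\alpha/(\alpha+1)$. Thus
$2-\theta=(\alpha+2)/(\alpha+1)$.

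{\it Assumption A.} Some $c_0\in{\cal F}$, which may depend on $n$, satisfies
$P(\psi_{c_0}-\psi_{c^*})\le s_n$.

{\it Assumption B.} There are constants $\alpha,a_3,\xi_0>0$ such that
$P(|p_Z(X)-1/2|\le\xi)\le a_3\xi^{\alpha}$ for $0<\xi\le\xi_0$.

Assumption B is the low noise condition, averaged over $Z$. Fix any constant
$a_6$ such that
\begin{equation}
P(|p_Z(X)-1/2|\le\xi)\le(a_6\xi)^{\alpha}\quad\mbox{for all }\xi>0;
\label{eqn:noise}
\end{equation}
for instance, $a_6=\max(a_3^{1/\alpha},1/\xi_0)$. Taking $\xi=1/2$ shows that
$a_6\ge2$.

{\it Assumption C.} There are constants $\gamma,a_4>0$ such that, for all
sufficiently small $\xi$ and all $z$, $|x-c^*(z)|\le\xi$ implies
$|p_z(x)-1/2|\le a_4\xi^\gamma$.

As in HWX, $\delta_n$ is small enough for Assumption C to apply at $\delta_n$ and
Assumption B at $a_4\delta_n^\gamma$.

A bracket of size $\eta$ is a pair of measurable sets $G^l\subset G^u$ with
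$P((X,Z)\in G^u\setminus G^l)\le\eta$. It covers every set $G$ with
$G^l\subset G\subset G^u$. Let $H(\eta,{\cal G})$ be the logarithm of the least
number of such brackets that cover a class $\cal G$. Put
$G_c=\{(x,z):x\ge c(z)\}$ and ${\cal G}(k)=\{G_c:c\in{\cal F},\,J(c)\le k\}$.

{\it Assumption D.} There are $\epsilon_n>0$ and $J_0\ge1$ such that, for every
$k\ge2$ and $L=\min(\epsilon_n^2+\lambda_nJ_0(k/2-1),1)$,
$$
\int_{a_7L}^{(8a_6L^\theta)^{1/2}}H^{1/2}(u^2/2,{\cal G}(kJ_0))\,du
\le a_5n^{1/2}L,\qquad\mbox{where } a_5=2^{-9},\ a_7=1/12.
$$

The number $J_0$ may depend on $n$. Decreasing $a_5$ or $a_7$, or increasing
$a_6$, only makes Assumption D more restrictive.

{\it Assumption E.} There are constants $f_0,t_0>0$ such that $f_z(x)\ge f_0$
whenever $|x-c^*(z)|\le t_0$.

Assumption E is the density condition that HWX place inside their theorem.

\subsection{Main results}

The first lemma is deterministic and relates the three measures of error.

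\begin{lemma}
Under Assumptions B and E, for every threshold function $c$ and every $t>0$,
$$
f_0\min(t,t_0)\,P(|c(Z)-c^*(Z)|\ge t)\le d(c)\le a_6\,e(c)^\theta .
$$
\end{lemma}

The second lemma contains all the control of the empirical process that is
needed.

\begin{lemma}
Let $0<L\le\min(1,\sigma^2)$ with $\sigma>0$, let $g_0$ be a $[0,1]$-valued
function of $(X,Y,Z)$, and let $\cal C$ be a class of threshold functions with
$P|\ell_c-g_0|\le\sigma^2/2$ for all $c\in{\cal C}$. Suppose that
$$
\int_{L/12}^{\sigma}H^{1/2}(u^2/2,\{G_c:c\in{\cal C}\})\,du\le a_5n^{1/2}L,
$$
and put $\tau=a_5^2nL^2/\sigma^2$. Then, outside an event of probability at most
$\sum_{j\ge1}e^{-j\tau}$,
$$
(P-P_n)(\ell_c-g_0)<L/8\quad\mbox{for all }c\in{\cal C}.
$$
\end{lemma}

Let $\beta_n^2=\min(\max(\epsilon_n^2,\,
2s_n+2a_3a_4^\alpha\delta_n^{\alpha\gamma}),1)$. The bound of HWX is vacuous when
$\beta_n=1$, so we assume $\beta_n<1$.

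\begin{theorem}
Suppose that Assumptions A--E hold and
$\beta_n^2\ge4\lambda_n\max(J(c_0),1)$. Let $a_8=2^{-25}/a_6$. Then for all
$b\ge\beta_n^2$ and $t>0$,
\begin{align}
\Pr(e(\hat c)\ge b)&\le2\exp(-a_8nb^{2-\theta}),\label{eqn:risk}\\
\Pr(|\hat c(Z)-c^*(Z)|\ge t)&\le2\exp(-a_8nb^{2-\theta})
+\frac{a_6b^\theta}{f_0\min(t,t_0)} .\label{eqn:error}
\end{align}
In particular, for a constant $a_9$ depending only on $\alpha,a_6,f_0$ and $t_0$,
\begin{multline}
\Pr\Big(|\hat c(Z)-c^*(Z)|\ge
(\beta_n^2\log(1/\beta_n^2))^{\frac{\alpha}{\alpha+2}}\Big)\\
\le3.5\exp\Big(-a_8n(\lambda_nJ(c_0))^{\frac{\alpha+2}{\alpha+1}}\Big)
+\frac{a_9}{\log(1/\beta_n^2)} .
\label{eqn:hwx}
\end{multline}
\end{theorem}

Inequality (\ref{eqn:hwx}) is Theorem 2 of HWX, and (\ref{eqn:risk}) contains the
bound on prediction accuracy obtained in their proof. The next two statements
sharpen the rates in their Corollary 1 and their Theorem 1.

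\begin{corollary}
Under the assumptions of Theorem 1, if $\beta_n\to0$ and
$n\beta_n^{2(2-\theta)}$ is bounded away from $0$, then
$|\hat c(Z)-c^*(Z)|=O_p(\beta_n^{2\alpha/(\alpha+1)})$.
\end{corollary}

\begin{corollary}
Suppose that there is no profile $Z$, and let $\hat c$ minimize $P_n\ell_c$ over
$c\in\mathbb R$. Under Assumptions B and E,
$|\hat c-c^*|=O_p((n^{-1}\log n)^{\alpha/(\alpha+2)})$.
\end{corollary}

In the setting of Corollary 2, HWX obtain the exponent
$1/(2+4/\alpha-\alpha\gamma)$, and their proof also uses Assumption E. That
exponent is at most $\alpha/(\alpha+4)$, because
$2f_0\xi\le P(|X-c^*|\le\xi)\le a_3a_4^\alpha\xi^{\alpha\gamma}$ for small $\xi$
forces $\alpha\gamma\le1$. Syring and Martin (2015) had already improved it,
without a logarithm, under a closely related condition.

\subsection{Comparison with the original hypotheses}

The statement in HWX leaves three points open. In each case we follow their
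proof.

First, the constants in their Assumption D are not specified. Their proof takes
$a_7=1/64$ and $a_6=2^{2+2/\alpha}a_3^{1/\alpha}+1$, the latter by applying
Assumption B to arbitrary $\xi$. It takes $a_5$ small enough for condition (4.7)
of Shen and Wong (1994), which carries a factor $2^{-10}$. These choices are at
least as restrictive as ours; we make no claim for arbitrary constants. The
exponent of $L$ in the upper limit is printed with undefined symbols, and it
equals $\theta/2$ in their proof.

Second, HWX do not define $J_0$, and they print ${\cal G}(k)$ in the integrand.
Their proof applies the condition at $k=2^j$ to functions with
$J(c)<2^j\max(J(c_0),1)$, which is our Assumption D with $J_0=\max(J(c_0),1)$.
The printed form is also covered whenever $J_0$ is a constant. Indeed, replacing
$J_0$ by $1$ lowers $L$ by a factor of at most $J_0$, so the printed form with
constants $a_5/J_0$ and $a_7/J_0$ implies our Assumption D with $J_0=1$. If
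$J_0=J(c_0)$ is allowed to grow with $n$, the printed form does not imply
(\ref{eqn:hwx}); see Example 1 in Appendix B.

Third, HWX ask that $f_z(c^*(z))$ be bounded away from $0$. Their proof uses this
bound, like Assumptions B and C, on a neighborhood whose size does not depend on
$z$. This is Assumption E. A bound at the point $c^*(z)$ alone does not imply
(\ref{eqn:hwx}), even if every $f_z$ is continuous; see Example 2.

\section{Closing remarks}

The error bound for the personalized MCID follows from one comparison of errors,
one chain of lower brackets and one peeling. The Hilbert space structure plays no
role, and the surrogate loss enters only through (\ref{eqn:sandwich}), Assumption
A and the bound $\psi_c\le1$. Theorem 1 therefore holds for any other loss with
these properties. As in HWX, it concerns a global minimizer of (\ref{eqn:est}),
and does not cover local minimizers returned by a non-convex solver.

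\section*{Appendix A: technical proofs}

\noindent{\bf Proof of Lemma 1.} The losses $\ell_c$ and $\ell_{c^*}$ differ
exactly when $X$ lies between $c(Z)$ and $c^*(Z)$. If $|c(z)-c^*(z)|\ge t$, this
range contains an interval of length $\min(t,t_0)$ on which $f_z\ge f_0$. This
proves the first inequality.

Since $\sign(x-c^*(z))$ is the Bayes rule,
$e(c)=P(|2p_Z(X)-1|\,|\ell_c-\ell_{c^*}|)$. Splitting according to whether
$|p_Z(X)-1/2|>\xi$ and using (\ref{eqn:noise}) gives
$d(c)\le e(c)/(2\xi)+(a_6\xi)^\alpha$. Take $\xi=e(c)^{1-\theta}/a_6$, or let
$\xi\to0$ if $e(c)=0$. Then $d(c)\le(a_6/2+1)e(c)^\theta\le a_6e(c)^\theta$.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma 2.} We begin with a Bernstein-type bound for a
single function. If $|h|\le1$, $P|h|\le v$ and $0<r\le2v$, then
\begin{equation}
\Pr((P-P_n)h>r)\le\exp(-nr^2/(4v)).
\label{eqn:single}
\end{equation}
To see this, put $s=r/(2v)\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have
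$Pe^{-sh}\le\exp(-sPh+s^2v)$. Hence $\exp(ns(P-P_n)h)$ has mean at most
$\exp(ns^2v)$, and Markov's inequality gives (\ref{eqn:single}).

Let $u_j=2^{-j}\sigma$, and let $m$ be the first index with $u_m^2\le L/8$. Then
$m\ge1$ and $u_m^2>L/32$, so $u_m/2>L/12$. For $1\le j\le m$, fix a smallest
cover of $\{G_c:c\in{\cal C}\}$ by brackets of size $u_j^2/2$, and let $e^{H_j}$
be its cardinality. Comparing the $j$-th term below with the integral over
$[u_j/2,u_j]$ gives
\begin{equation}
\sum_{j=1}^mu_jH_j^{1/2}\le2a_5n^{1/2}L.
\label{eqn:sum}
\end{equation}

For $c\in{\cal C}$, choose a bracket $(G^l,G^u)$ of the $j$-th cover that covers
$G_c$, and put
$$
g_j=I(Y=1,(X,Z)\notin G^u)+I(Y=-1,(X,Z)\in G^l).
$$
Then $g_j\le\ell_c$ for $j\ge1$, and $P|\ell_c-g_j|\le u_j^2/2$ for all
$0\le j\le m$. So the increment $h_j=g_j-g_{j-1}$ has $|h_j|\le1$ and
$P|h_j|\le4u_j^2$. As $c$ varies, $h_j$ ranges over at most $e^{2H_j}$ functions.

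Set $r_j=4u_j((2H_j+j\tau)/n)^{1/2}$. By (\ref{eqn:sum}) and
$\sum_{j\ge1}j2^{-j}=2$,
$$
\sum_{j=1}^mr_j\le8\sqrt2\,a_5L+8\sigma(\tau/n)^{1/2}
=(8\sqrt2+8)a_5L<L/16 .
$$
In particular $r_j<8u_j^2$, so (\ref{eqn:single}) applies with $v=4u_j^2$ and
gives $\Pr((P-P_n)h_j>r_j)\le e^{-2H_j-j\tau}$. By the union bound, outside an
event of probability at most $\sum_je^{-j\tau}$, we have $(P-P_n)h_j\le r_j$ for
all $j$ and $c$. Since $P_n(\ell_c-g_m)\ge0$, it follows that
$$
(P-P_n)(\ell_c-g_0)\le P(\ell_c-g_m)+\sum_{j=1}^mr_j<L/16+L/16 .\eqno\Box
$$

\medskip
\noindent{\bf Proof of Theorem 1.} Step 1 bounds the excess risk, and Step 2
deduces the bounds on the estimation error.

{\it Step 1:} As $e(\hat c)\le1$, we may assume $b\le1$. By (\ref{eqn:sandwich})
and Assumptions A--C,
\begin{equation}
P(\psi_{c_0}-\ell_{c^*})\le s_n+P(|X-c^*(Z)|\le\delta_n)
\le s_n+a_3a_4^\alpha\delta_n^{\alpha\gamma}\le b/2 .
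\label{eqn:bias}
\end{equation}
Put $T(c)=e(c)+\lambda_nJ(c)$. The definition of $\hat c$ and
$\ell_{\hat c}\le\psi_{\hat c}$ give
$P_n(\ell_{\hat c}-\psi_{c_0})+\lambda_nJ(\hat c)\le\lambda_nJ(c_0)\le b/4$.
Together with (\ref{eqn:bias}), this yields
\begin{equation}
(P-P_n)(\ell_{\hat c}-\psi_{c_0})\ge T(\hat c)-3b/4 .
\label{eqn:basic}
\end{equation}

For integers $i\ge2$, let ${\cal C}_i=\{c\in{\cal F}:T(c)\le ib\}$ and
$L_i=\min(ib,1)$. If $e(\hat c)\ge b$, then $(i-1)b\le T(\hat c)<ib$ for some
$i\ge2$. For this $i$, we have $\hat c\in{\cal C}_i$, and (\ref{eqn:basic}) gives
\begin{equation}
(P-P_n)(\ell_{\hat c}-\psi_{c_0})\ge(i-7/4)b\ge ib/8\ge L_i/8 .
\label{eqn:large}
\end{equation}
The left side is at most $2$, so $ib<4$.

For each $i\ge2$ with $ib<4$, we apply Lemma 2 to ${\cal C}_i$ with $L=L_i$,
$g_0=\psi_{c_0}$ and $\sigma^2=8a_6L_i^\theta$. Two hypotheses must be checked.
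The left side of (\ref{eqn:bias}) is the sum of the nonnegative terms $e(c_0)$
and $P(\psi_{c_0}-\ell_{c_0})$, so each is at most $L_i$. Also $e(c)\le L_i$ on
${\cal C}_i$. By Lemma 1,
$$
P|\ell_c-\psi_{c_0}|\le d(c)+d(c_0)+P(\psi_{c_0}-\ell_{c_0})
\le2a_6L_i^\theta+L_i\le\sigma^2/2 .
$$
Next, choose $k\ge2$ with $\epsilon_n^2+\lambda_nJ_0(k/2-1)=ib$. As
$\epsilon_n^2\le b$, we have $\lambda_nJ_0k\ge2(i-1)b\ge ib$. Thus
$J(c)\le kJ_0$ on ${\cal C}_i$, and Assumption D at this $k$ gives the entropy
hypothesis.

Since $L_i\ge ib/4$, the exponent in Lemma 2 is
$\tau=2^{-21}nL_i^{2-\theta}/a_6\ge i\,a_8nb^{2-\theta}$. Writing
$q=\exp(-a_8nb^{2-\theta})$, we conclude from (\ref{eqn:large}) that
$$
\Pr(e(\hat c)\ge b)\le\sum_{i\ge2}\sum_{j\ge1}q^{ij}
\le\sum_{i\ge2}\sum_{j\ge1}q^{i+j-1}=\frac{q^2}{(1-q)^2}.
$$
This is at most $2q$ if $q\le1/2$, and otherwise $2q>1$. Hence (\ref{eqn:risk})
holds.

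{\it Step 2:} Condition on a training sample with $e(\hat c)<b$. By Lemma 1, the
probability that $|\hat c(Z)-c^*(Z)|\ge t$ is at most
$a_6b^\theta/(f_0\min(t,t_0))$. This proves (\ref{eqn:error}).

Finally, take $b=\beta_n^2\ge\lambda_nJ(c_0)$ and
$t=(b\log(1/b))^{\alpha/(\alpha+2)}$. Since $\theta>\alpha/(\alpha+2)$, both
$b^\theta\log(1/b)/t$ and $b^\theta\log(1/b)$ are bounded on $0<b<1$. So the last
term of (\ref{eqn:error}) is at most $a_9/\log(1/b)$, which proves
(\ref{eqn:hwx}). \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary 1.} In (\ref{eqn:error}), take $b=M\beta_n^2$
and $t=M\beta_n^{2\theta}$ with $M\ge1$. For large $n$, the last term equals
$a_6M^{\theta-1}/f_0$. Let $n\to\infty$ and then $M\to\infty$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary 2.} Take ${\cal F}=\mathbb R$, $J\equiv0$,
$J_0=1$, $c_0=c^*$ and $s_n=\delta_n=0$. Then (\ref{eqn:bias}) is trivial and
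Assumption C is not needed. Let $\epsilon_n^2=M(n^{-1}\log n)^{1/(2-\theta)}$ and
$\lambda_n=\epsilon_n^2/4$. The quantiles of $X$ give
$H(\eta,{\cal G}(k))\le\log(1+1/\eta)$. For large $n$ we have
$L\ge\epsilon_n^2\ge1/n$, so the integral in Assumption D, divided by $L$, is at
most $(8a_6)^{1/2}\epsilon_n^{\theta-2}\log^{1/2}(1+288n^2)$. This is at most
$a_5n^{1/2}$ if $M$ is a large constant. Apply Corollary 1 with
$\beta_n=\epsilon_n$. \hfill$\Box$

\section*{Appendix B: counterexamples for two literal readings}

These examples support Section 3.3 and are not used in the proofs. They share the
following model. Let $Z\in\{1,2,\ldots\}$ with $P(Z\ge z)=(1+\log z)^{-1/2}$. Let
$X\in[0,1]$ have continuous conditional densities $f_z\le4$, and let $p_z(x)=x$.
Then $c^*\equiv1/2$, and Assumptions B and C hold with $\alpha=\gamma=a_4=1$ and
$a_3=8$. Let $\cal F$ be the reproducing kernel Hilbert space of sequences with
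$J(c)=\sum_z4^zc(z)^2<\infty$. For an integer $N\ge1$ chosen below, take
$$
c_0(z)=I(z\le N)/2,\quad J_0=J(c_0)\in[1,4^N],\quad s_n=\delta_n=1/n,\quad
\epsilon_n^2=4\lambda_nJ_0=n^{-1/2}.
$$
For large $n$, $\beta_n^2=n^{-1/2}=4\lambda_n\max(J(c_0),1)$.

{\it The conclusion fails.} A solution of (\ref{eqn:est}) vanishes at every $z$
that is absent from the training sample. By convexity, $P(Z=z)$ decreases in $z$,
and so it is at most $1/z$. Each $z\ge2n$ is therefore absent with probability at
least $1/2$, and
$$
\Pr(|\hat c(Z)-c^*(Z)|\ge1/2)\ge\tfrac12(1+\log(2n))^{-1/2}.
$$
The threshold in (\ref{eqn:hwx}) tends to $0$, while its right side is
$O(1/\log n)$ for any constants $a_8,a_9>0$. So (\ref{eqn:hwx}) fails for large
$n$.

{\it The entropy is small.} Fix any positive $a_5,a_6,a_7$, and let $n$ be large.
For each $z$, at most $1+1/\eta$ quantile brackets of conditional size $\eta$
cover all thresholds. If $L=1$, only sizes $\eta\ge a_7^2/2$ occur. Use quantile
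brackets of size $\eta/2$ for $z\le M$ and the trivial bracket for $z>M$, where
$P(Z>M)\le\eta/2$. This bounds the entropy of all of $\cal F$ by a constant.

If $L<1$, then $k\le2+8n^{1/2}$ and $L\ge n^{-1/2}/2$. Consider ${\cal G}(K)$,
where $K$ is bounded by a fixed power of $n$. Since $|c(z)|\le2^{-z}K^{1/2}$, all
but $O(\log n)$ values of $z$ have $|c(z)|\le\eta/4$, and one bracket serves for
each of these. So the entropy is $O(\log^2n)$ on the range of integration. The
integral divided by $L$ is then $O(L^{-3/4}\log n)=o(n^{1/2})$.

Thus the entropy condition holds with ${\cal G}(k)$ in the integrand for every
$N$. It also holds with ${\cal G}(kJ_0)$ when $N=O(\log n)$.

{\it Example 1.} Take $f_z\equiv1$, and choose $N$ with $P(Z>N)\le1/n$. Then
Assumptions A, B, C and E hold, and so does Assumption D with ${\cal G}(k)$ in
place of ${\cal G}(kJ_0)$. Yet (\ref{eqn:hwx}) fails.

{\it Example 2.} Take $N=\lceil\log_2n\rceil$, and choose $f_z$ with $f_z(1/2)=1$
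and $P(X\le1/2|Z=z)\le2^{-z}$. By (\ref{eqn:sandwich}),
$\psi_{c_0}-\psi_{c^*}\le I(Z>N,X\le1/2)$, which has mean at most $1/n$. So
Assumptions A--D hold and $f_z(c^*(z))=1$ for every $z$. Yet (\ref{eqn:hwx})
fails.

\begin{thebibliography}{99}

\bibitem{A84} Alexander, K. S. (1984). Probability inequalities for empirical
processes and a law of the iterated logarithm. {\it Annals of Probability},
{\bf 12}, 1041--1067.

\bibitem{BZ19} Bousquet, O. and Zhivotovskiy, N. (2019). Fast classification
rates without standard margin assumptions. arXiv:1910.12756.

\bibitem{D78} Dudley, R. M. (1978). Central limit theorems for empirical
measures. {\it Annals of Probability}, {\bf 6}, 899--929.

\bibitem{FNZ19} Feng, H., Ning, Y. and Zhao, J. (2019). Nonregular and minimax
estimation of individualized thresholds in high dimension with binary responses.
arXiv:1905.10888.

\bibitem{HWX13} Hedayat, A. S., Wang, J. and Xu, T. (2013). On minimum clinically
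important difference. arXiv:1307.3646.

\bibitem{JSG89} Jaeschke, R., Singer, J. and Guyatt, G. H. (1989). Measurement of
health status: ascertaining the minimal clinically important difference.
{\it Controlled Clinical Trials}, {\bf 10}, 407--415.

\bibitem{MN06} Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for
statistical learning. {\it Annals of Statistics}, {\bf 34}, 2326--2366.

\bibitem{STZW03} Shen, X., Tseng, G. C., Zhang, X. and Wong, W. H. (2003). On
$\psi$-learning. {\it Journal of the American Statistical Association}, {\bf 98},
724--734.

\bibitem{SW94} Shen, X. and Wong, W. H. (1994). Convergence rate of sieve
estimates. {\it Annals of Statistics}, {\bf 22}, 580--615.

\bibitem{SC08} Steinwart, I. and Christmann, A. (2008). {\it Support Vector
Machines}. Springer, New York.

\bibitem{SM15} Syring, N. and Martin, R. (2015). Gibbs posterior inference on the
minimum clinically important difference. arXiv:1501.01840.

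\bibitem{T04} Tsybakov, A. B. (2004). Optimal aggregation of classifiers in
statistical learning. {\it Annals of Statistics}, {\bf 32}, 135--166.

\bibitem{TG05} Tsybakov, A. B. and van de Geer, S. A. (2005). Square root
penalty: adaptation to the margin in classification and in edge estimation.
{\it Annals of Statistics}, {\bf 33}, 1203--1224.

\bibitem{G00} van de Geer, S. A. (2000). {\it Empirical Processes in
M-Estimation}. Cambridge University Press.

\bibitem{ZBZ21} Zhou, Z., Bisson, L. J. and Zhao, J. (2021). A statistical
inference framework for the minimal clinically important difference.
arXiv:2108.11589.

\end{thebibliography}

\end{document}
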